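# Wireless Federated Learning with Random Projections: Privacy and Convergence without the Johnson–Lindenstrauss Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the privacy and convergence theorems of Sonee, Rini and Huang for over-the-air federated learning with randomly projected gradients. The earlier privacy analysis shows that the projection is nearly isometric with high probability, and then invokes the Gaussian mechanism and composition theorems. Here these steps are replaced by one exponential moment of the privacy loss, bounded by a geometric series. The resulting guarantee implies both earlier privacy theorems and has no failure probability for the projection. Its penalty for reducing the dimension to $r$ is of order $1/r$ rather than $1/\sqrt r$. The convergence theorem follows from a telescoping sum, with a constant four times smaller. The earlier privacy statements omit the small-$\epsilon$ hypothesis of the Gaussian mechanism; we make it explicit and show that they fail without such a restriction.

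## I. Introduction

In federated learning (FL), clients train a common model by sending gradients, rather than data, to a parameter server (PS). A wireless channel adds simultaneous transmissions, so aggregation can be done by over-the-air computation (*AirComp*). Projecting the gradients from dimension $d$ to dimension $r$ saves channel uses, and it concentrates a fixed budget of artificial noise on fewer coordinates. Sonee, Rini and Huang [1] proposed this scheme under the name *DPRP-FedSGD*. Their main result quantifies its gain in local differential privacy (LDP) [1, Ths. 1 and 2] and its cost in convergence [1, Th. 3].

*Literature Review:* The scheme without projection is due to Seif, Tandon and Li [2]. A public projection followed by Gaussian noise is usually analyzed by first bounding the sensitivity of the projected query [3], [4], [5]. The privacy proofs of [1] follow this route and use five results:

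1. the Johnson–Lindenstrauss (JL) lemma;
2. a sub-exponential tail bound, for general $r$;
3. the Gaussian mechanism theorem [6];
4. a lemma of [4] on sensitivity bounds that hold with high probability;
5. the composition theorem [6].

The shortest treatment of the first that we know is by Garivier and Pilliat [7]; substituting it leaves the route unchanged. For convergence, [1] computes a second moment separately for three matrix distributions and appeals to Rakhlin, Shamir and Sridharan [8].

Exponential moments of the privacy loss are the basis of the moments accountant and of Rényi privacy [9], [10]. We pass from such a moment to $(\epsilon,\delta)$-privacy by a cruder form of the argument of Canonne, Kamath and Steinke [11]. Bu et al. [12] analyze a random sensitivity arising from approximate clipping. Li, Chen and Banerjee [13] give a joint Rényi analysis of a Gaussian sketch and additive noise, but there the matrix is not part of the output, whereas here the PS knows it. Our comparison of even moments with Gaussian moments goes back to Achlioptas [14]. Weighted telescoping for stochastic gradient descent appears in [15].

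*Contributions:* We prove the privacy theorems of [1] using none of the five results above and no tail bound. The main observation is that privacy does not require a near isometry. An inflation factor $1+\alpha$ in the squared sensitivity needs only $r$ of order $\alpha^{-1}\ln(1/\delta)$, while the JL condition supplies order $\alpha^{-2}\ln(1/\delta)$. This leaves enough room for a crude moment estimate to recover the constants of [1]. We also prove the convergence theorem directly, for all three distributions at once and with time-varying parameters.

The short privacy proof assumes $\epsilon\le1$ in each iteration. This is the range of the Gaussian mechanism theorem on which [1] relies, although [1] does not state it. Appendix C shows that the unrestricted statements are false, and recovers them for every larger $\epsilon$ at which the Gaussian calibration remains valid.

*Notation:* We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $(2j-1)!!=1\cdot3\cdots(2j-1)$. All norms are Euclidean. The iteration index $t$ is dropped when it is fixed.

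## II. Preliminaries

### A. Federated Stochastic Gradient Descent (FedSGD)

There are $n$ clients and a loss $\mathrm L:\mathbb R^d\to\mathbb R$ with minimizer $\mathbf w^*$. At iteration $t\in[T]$, client $i$ computes a gradient $\mathbf g_i^t$ from the model $\mathbf w^{t-1}$, its own dataset and possibly a data-independent sampling seed. As in [1], $\|\mathbf g_i^t\|\le L$, and the average $\mathbf g^t=\frac1n\sum_i\mathbf g_i^t$ has conditional mean $\nabla\mathrm L(\mathbf w^{t-1})$ given the past.

### B. Dimensionality Reduction via Random Projection

At each iteration a fresh random projection matrix (RPM) $\mathbf R=\mathbf U/\sqrt r\in\mathbb R^{r\times d}$ is shared by the clients and the PS. The entries of $\mathbf U$ are independent copies of a variable $U$. This variable is either standard Gaussian or Achlioptas with parameter $s\ge1$, meaning that it equals $\pm\sqrt s$ with probability $1/(2s)$ each and is otherwise zero. The case $s=1$ is the Rademacher distribution.

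Put $b=1$ in the Gaussian case and $b=\max(1,s/3)$ otherwise. Since $3^{j-1}\le(2j-1)!!$,

$$
\mathsf E\,U^{2j}\le b^{\,j-1}(2j-1)!!\qquad(j\ge1).\tag{1}
$$

Our upper bounds use only (1), symmetry and unit variance.

### C. Differential Privacy

The *transcript* consists of all RPMs and all vectors received by the PS. Let $\mathsf P$ and $\mathsf P'$ be its distributions for two inputs that differ only in the dataset of client $i$. The scheme is $T$-fold $(\epsilon,\delta)$-LDP if, for every such pair and every event $\mathcal S$,

$$
\mathsf P(\mathcal S)\le e^{\epsilon}\,\mathsf P'(\mathcal S)+\delta.\tag{2}
$$

### D. MAC AirComp

After phase compensation, the multiple-access channel (MAC) delivers $\mathbf y^t=\sum_i|h_i^t|\mathbf x_i^t+\mathbf n^t$, where $\mathbf n^t$ is standard Gaussian. Client $i$ has power $P_i$. We set $\kappa_i^t=P_i|h_i^t|^2$ and $\kappa_{\min}^t=\min_i\kappa_i^t>0$. Channel gains and design parameters are fixed independently of the data, and may vary with $t$.

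## III. Problem Formulation and Approach

We bound the $T$-fold LDP and the optimality gap $\xi(T)=\mathsf E\,\mathrm L(\mathbf w^T)-\mathrm L(\mathbf w^*)$ of the following scheme from [1].

### A. DPRP-FedSGD Scheme

**Transmission:** With $\gamma_i^t=\kappa_{\min}^t/\kappa_i^t$ and $0\le\zeta_i^t\le1-\gamma_i^t$, client $i$ sends

$$
\mathbf x_i^t=\frac{\sqrt{\gamma_i^tP_i}}{L}\,\mathbf R^t\mathbf g_i^t+\sqrt{\frac{\zeta_i^tP_i}{r_t}}\;\mathbf m_i^t,
$$

where the $\mathbf m_i^t$ are independent standard Gaussian vectors.

**AirComp:** The PS receives

$$
\mathbf y^t=nc_t\,\mathbf R^t\mathbf g^t+\sigma_t\mathbf z^t,\qquad
c_t=\frac{\sqrt{\kappa_{\min}^t}}{L},\qquad
\sigma_t^2=1+\sum_{i\in[n]}\frac{\zeta_i^t\kappa_i^t}{r_t}.\tag{3}
$$

Here $\mathbf z^t$ is standard Gaussian, and $\mathbf R^t$ and $\mathbf z^t$ are independent of each other, of the past and of the current gradients.

**Update:** Starting from a fixed $\mathbf w^0$, the PS sets

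$$
\hat{\mathbf g}^t=\frac{(\mathbf R^t)^{\mathsf T}\mathbf y^t}{nc_t},\qquad
\mathbf w^t=\Pi\big(\mathbf w^{t-1}-\eta_t\hat{\mathbf g}^t\big).
$$

In [1], $\Pi$ is the identity. We also allow the projection onto any closed convex set containing $\mathbf w^*$, because a strongly convex loss cannot have bounded gradients on all of $\mathbb R^d$.

The ratio of sensitivity to noise, before the effect of $\mathbf R^t$, is

$$
\mu_t=\frac{2Lc_t}{\sigma_t}=\frac{2\sqrt{\kappa_{\min}^t}}{\sigma_t}.
$$

For $\delta_t\in(0,1]$ we write $q_t=\sqrt{2\ln(1.25/\delta_t)}$. Note that $q_t>2/3$.

## IV. Main Results

Theorem 1 is a single privacy bound for all reduced dimensions. Theorem 2 deduces from it the two privacy theorems of [1]. Theorem 3 treats convergence.

### A. LDP analysis

**Theorem 1.** *DPRP-FedSGD is $T$-fold $\big(\sum_t\epsilon_t,\sum_t\delta_t\big)$-LDP whenever, for every $t\in[T]$,*

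$$
\mu_t\,q_t\sqrt{1+\frac{b_t(q_t^2+1)}{r_t}}\;\le\;\epsilon_t\;\le\;1.\tag{4}
$$

*Proof:* See Appendix A. ∎

**Theorem 2** ([1, Ths. 1 and 2]). *Suppose that for every $t\in[T]$*

$$
\epsilon_t:=\mu_tq_t\sqrt{K_t}=2\sqrt{K_t}\,\sqrt{\frac{2\kappa_{\min}^t\ln(1.25/\delta_t)}{\sum_{i}\zeta_i^t\kappa_i^t/r_t+1}}\;\le1,
$$

*where $K_t$ and $\delta'$ are as in one of the following cases.*

*(a) $K_t=1+\alpha$ and $\delta'=n^{-a}$, with $0<\alpha<1$ and $a>0$. The RPM is Gaussian, Rademacher or Achlioptas with $s_t\le16$, and the JL condition holds:*

$$
r_t\ge(4+2a)\big(\alpha^2/2-\alpha^3/3\big)^{-1}\ln n.
$$

*(b) $K_t=1+8s_t\max(\sqrt{u_t},u_t)$, with $u_t=\ln(1/\delta')/r_t$ and $0<\delta'\le1$. Here $r_t$ and $s_t$ are arbitrary, and $s_t$ is read as $1$ for a Gaussian RPM.*

*Then DPRP-FedSGD is $T$-fold $\big(\sum_t\epsilon_t,\sum_t\delta_t+T\delta'\big)$-LDP.*

*Proof:* Let $\Lambda=\ln(1/\delta')$, and assume first that $\delta'\le3/4$. We apply Theorem 1 with $\max(\delta_t,\delta')$ in place of $\delta_t$. The new value $\bar q$ of $q$ satisfies $\bar q\le q$ and $\bar q^2+1\le2\Lambda+3/2$. So (4) holds as soon as

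$$
r(K-1)\ge b\,(2\Lambda+3/2).
$$

In case (a), $\alpha/2-\alpha^2/3\le3/16$ gives $r\alpha\ge\frac{16}{3}(2\Lambda+4\ln n)$. This suffices because $b\le16/3$ and $n\ge2$. In case (b), $r(K-1)\ge8s\Lambda$. This suffices because $b\le s$ and $\Lambda\ge1/4$.

If $\delta'>3/4$, the claim is vacuous unless $T=1$. Two Gaussians with identity covariance and means at distance $\rho$ are within $\rho/2$ in total variation. By (3), the distance between the means of $\mathbf y/\sigma$ has $\mathsf E\rho^2\le\mu^2$. Hence $\mathsf P(\mathcal S)-\mathsf P'(\mathcal S)\le\mu/2\le1/(2q)<3/4$. ∎

*Remark 1:* Theorem 1 of [1] is stated for an RPM of JL type. The JL lemma with the constants in (a) is the standard one for Gaussian entries and for $s\le3$ [14], [7], and case (a) includes all of these. Appendix C covers any other matrix that is assumed to have the JL property. It also shows that (a) cannot hold for all $s$.

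*Remark 2:* Let $B=\sum_i\zeta_i\kappa_i$. Without projection, the privacy level in [2] is $2q\sqrt{\kappa_{\min}/(1+B/d)}$. The ratio of the left side of (4) to this level is

$$
\sqrt{\frac{r+b(q^2+1)}{d}\cdot\frac{B+d}{B+r}}.
$$

When $B\ge d$ and $r\ge b(q^2+1)$, this is the $\mathcal O(\sqrt{r/d})$ gain described in [1].

### B. Convergence analysis

Let $m_t=\mathsf E\,U^4$ at iteration $t$. Thus $m_t=s_t$ for an Achlioptas RPM, $m_t=1$ for a Rademacher RPM and $m_t=3$ for a Gaussian RPM.

**Theorem 3.** *If $\mathrm L$ is $L$-smooth and $\lambda$-strongly convex, and $\eta_t=1/(\lambda t)$, then*

$$
\xi(T)\le\frac{L}{2\lambda^2T^2}\sum_{t\in[T]}G_t,\qquad
G_t=L^2\Big(1+\frac{d+m_t-2}{r_t}\Big)+\frac{d\,\sigma_t^2}{n^2c_t^2}.\tag{5}
$$

*The bound $\|\mathbf g_i^t\|\le L$ may be weakened here to $\mathsf E\|\mathbf g^t\|^2\le L^2$.*

*Proof:* See Appendix B. ∎

This is [1, Th. 3] with the leading constant $2L$ replaced by $L/2$.

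*Remark 3:* Take static parameters and $\epsilon_{\rm tot}=T\epsilon_t$ as in Theorem 2. Then (5) becomes

$$
\xi(T)\le\frac{L^3}{2\lambda^2T}\Big(1+\frac{d+m-2}{r}\Big)+\frac{4dL^3KT\ln(1.25/\delta)}{\lambda^2n^2\epsilon_{\rm tot}^2}.
$$

For $K=1+\alpha$ this is one quarter of the utility–privacy bound of [1].

The allocation problem of [1, Th. 4] can also be read from (5), which increases with $\sigma^2$ and, for fixed $\sigma^2$, decreases with $r$. Privacy imposes a lower bound on $\sigma^2$ that does not involve $r$. The power constraints allow exactly the values $1\le\sigma^2\le1+\sum_i(\kappa_i-\kappa_{\min})/r$. One therefore takes the least admissible $\sigma^2$ and the largest admissible $r$ at which it is attainable.

## V. Numerical Results

The table evaluates the factor $K$ in $\epsilon=\mu q\sqrt K$ for the values $\delta=\delta'=5\times10^{-5}$ and $s\in\{1,2\}$ used in [1]. The last row does not spend the additional $\delta'$.

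| Bound | $r=10$ | $r=100$ | $r=1000$ |
|---|---|---|---|
| [1, Th. 2], $s=2$ | 16.92 | 6.04 | 2.59 |
| [1, Th. 2], $s=1$ | 8.96 | 3.52 | 1.80 |
| Theorem 1, $s\le3$ | 3.13 | 1.21 | 1.02 |

## VI. Conclusion

Both guarantees for DPRP-FedSGD come from moments of a single row of the projection matrix. Privacy needs a crude bound on the even moments, and convergence needs the fourth moment. Averaging over the matrix removes the concentration argument and sharpens the privacy bound.

## Appendix A: Proof of Theorem 1

*Step 1: The privacy loss.* Inequality (2) is preserved by averaging, so we may fix the sampling seeds. The transcript before time $t$ then determines the gradients $\mathbf g_i^t$ and $\mathbf g_i'^{\,t}$ of client $i$ under the two inputs. It also determines those of the other clients, which agree under both. Put $\mathbf v^t=(\mathbf g_i^t-\mathbf g_i'^{\,t})/(2L)$, so that $\|\mathbf v^t\|\le1$.

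The RPMs have the same distribution under both inputs. Dividing the Gaussian densities in (3) therefore gives $\ln(d\mathsf P/d\mathsf P')=\sum_t\ell_t$, where under $\mathsf P$

$$
\ell_t=\mu_t\langle\mathbf z^t,\mathbf R^t\mathbf v^t\rangle+\tfrac12\mu_t^2\|\mathbf R^t\mathbf v^t\|^2.\tag{6}
$$

Let $\psi(y)=1-e^{-y_+}$. This function is subadditive, since $1-\psi(y+y')\ge(1-\psi(y))(1-\psi(y'))$. Taking expectations under $\mathsf P$,

$$
\mathsf P(\mathcal S)-e^{\sum_t\epsilon_t}\,\mathsf P'(\mathcal S)
=\mathsf E\Big[\mathbf 1_{\mathcal S}\big(1-e^{-\sum_t(\ell_t-\epsilon_t)}\big)\Big]
\le\sum_{t\in[T]}\mathsf E\,\psi(\ell_t-\epsilon_t).\tag{7}
$$

Fix $t$ and condition on the past, so that $\mathbf v$ is fixed. It remains to show that $\mathsf E\,\psi(\ell-\epsilon)\le\delta$.

*Step 2: One row.* Let $X=\langle\mathbf u,\mathbf v\rangle$, where $\mathbf u$ is a row of $\mathbf U$. In the expansion of $\mathsf EX^{2j}$, only monomials with all exponents even survive, and their coefficients are nonnegative. By (1), such a monomial in $p\ge1$ distinct entries has mean at most $b^{j-p}\le b^{j-1}$ times its mean for Gaussian entries. For Gaussian entries, $X\sim\mathcal N(0,\|\mathbf v\|^2)$. Hence

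$$
\mathsf EX^{2j}\le b^{j-1}(2j-1)!!\le(2b)^{j-1}j!\qquad(j\ge1).\tag{8}
$$

Summing a geometric series gives $\mathsf Ee^{\theta X^2}\le1+\theta/(1-2b\theta)$ for $0\le\theta<1/(2b)$. For $x\ge0$ and $\theta=x/(2r+2bx)$, this bound equals $1+x/(2r)$. The $r$ rows are independent, so

$$
\mathsf E\exp\Big(\frac{x\,\|\mathbf R\mathbf v\|^2}{2(1+bx/r)}\Big)\le\Big(1+\frac{x}{2r}\Big)^r\le e^{x/2}.\tag{9}
$$

*Step 3: One exponential moment.* Take $k=q^2/\epsilon$ and $x=q^2+1$. By (4),

$$
k(k+1)\mu^2=(q^2+\epsilon)\,\frac{\mu^2q^2}{\epsilon^2}\le\frac{x}{1+bx/r}.
$$

Integrating over $\mathbf z$ in (6) and then using (9),

$$
\mathsf Ee^{k\ell}=\mathsf E\exp\Big(\tfrac12k(k+1)\mu^2\|\mathbf R\mathbf v\|^2\Big)\le e^{(q^2+1)/2}.
$$

For $y\ge0$ we have $\psi(y)\le\min(1,y)$, and so $(1+k)\psi(y)\le1+ky\le e^{ky}$. The outer inequality is trivial for $y<0$. Since $k\epsilon=q^2$ and $k\ge q^2>4/9$,

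$$
\mathsf E\,\psi(\ell-\epsilon)\le\frac{e^{-q^2}\,e^{(q^2+1)/2}}{1+k}=\frac{\sqrt e}{1.25\,(1+k)}\;\delta\le\delta.
$$

The last step uses $\sqrt e<1.65<1.25\cdot\frac{13}{9}$. ∎

## Appendix B: Proof of Theorem 3

Condition on the past and on $\mathbf g=\mathbf g^t$. Let $\mathbf u_1,\dots,\mathbf u_r$ be the rows of $\mathbf U$. By (3),

$$
\hat{\mathbf g}=\frac1r\sum_{k\in[r]}\langle\mathbf u_k,\mathbf g\rangle\,\mathbf u_k+\frac{\sigma}{nc}\,\mathbf R^{\mathsf T}\mathbf z.
$$

The first term is an average of $r$ independent vectors, each with mean $\mathbf g$ and second moment

$$
\mathsf E\big[\|\mathbf u\|^2\langle\mathbf u,\mathbf g\rangle^2\big]=\sum_{j,l\in[d]}g_l^2\,\mathsf E[u_j^2u_l^2]=(d-1+m)\|\mathbf g\|^2.
$$

The second term has mean zero given $\mathbf R$, and $\mathsf E\|\mathbf R^{\mathsf T}\mathbf z\|^2=\mathsf E\operatorname{tr}(\mathbf R\mathbf R^{\mathsf T})=d$. Thus $\hat{\mathbf g}$ has mean $\mathbf g$ and second moment

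$$
\Big(1+\frac{d+m-2}{r}\Big)\|\mathbf g\|^2+\frac{d\sigma^2}{n^2c^2}.
$$

Removing the conditioning gives $\mathsf E\|\hat{\mathbf g}^t\|^2\le G_t$.

Let $a_t=\mathsf E\|\mathbf w^t-\mathbf w^*\|^2$. The map $\Pi$ does not increase the distance to $\mathbf w^*$, and strong convexity gives $\langle\nabla\mathrm L(\mathbf w),\mathbf w-\mathbf w^*\rangle\ge\lambda\|\mathbf w-\mathbf w^*\|^2$. Expanding the square in the update yields $a_t\le(1-2/t)a_{t-1}+G_t/(\lambda t)^2$. Since $t(t-2)\le(t-1)^2$,

$$
t^2a_t\le(t-1)^2a_{t-1}+G_t/\lambda^2\qquad(t\ge1).
$$

Summing over $t$ gives $T^2a_T\le\lambda^{-2}\sum_tG_t$. Finally, smoothness and $\nabla\mathrm L(\mathbf w^*)=0$ give $\xi(T)\le La_T/2$. ∎

## Appendix C: The Hypotheses of Theorem 2

Nothing here is needed for Theorems 1–3. For $Z\sim\mathcal N(0,1)$ with distribution function $\Phi$, define

$$
D(\rho,\epsilon)=\mathsf E\,\psi(\rho Z+\rho^2/2-\epsilon)=\sup_{z\in\mathbb R}\big[\Phi(z+\rho)-e^{\epsilon}\Phi(z)\big].
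$$

Both expressions give the least $\delta$ in (2) for two unit-variance Gaussians at distance $\rho$, because the worst event $\{\ell>\epsilon\}$ is a half-line (compare [16]). The second expression shows that $D$ increases with $\rho$. For $T=1$, the event $\{\ell>\epsilon\}$ gives equality in (7), so the least $\delta$ for a given pair of inputs is $\mathsf E\,D(\mu\|\mathbf R\mathbf v\|,\epsilon)$.

*Some bound on $\epsilon_t$ is necessary.* This is the known failure of the classical calibration for large $\epsilon$ [16]. Take $T=1$, a Rademacher RPM and $\mathbf g_i=-\mathbf g_i'=L\mathbf e_1$, so that $\|\mathbf R\mathbf v\|=1$. Use no artificial noise and let $\kappa_{\min}\to\infty$, so that $\mu\to\infty$. Then $D(\mu,\mu q\sqrt K)\to1$, because the mean $\mu^2/2$ of the loss dominates both its standard deviation and $\epsilon$. The conclusion of Theorem 2 therefore fails for any fixed $\delta+\delta'<1$.

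*Some bound on $s$ is necessary in case (a).* Keep $T=1$ and the same gradients. Fix $\alpha$ and $a$, put $\delta=n^{-a}$, and take $r$ satisfying the JL condition. Choose $\mu$ so that $\epsilon=1$; then $\mu^2$ is of order $1/\ln n$. Let $s=r/\mu^2$. With probability at least $1-e^{-\mu^2}$ the first column of $\mathbf U$ is nonzero, and then $\mu\|\mathbf R\mathbf e_1\|\ge1$. The least admissible $\delta$ is thus at least $(1-e^{-\mu^2})D(1,1)$. For large $n$ this exceeds the claimed value $2n^{-a}$.

*Larger $\epsilon_t$ and other JL matrices.* The argument of [1] presupposes that the Gaussian calibration is valid, that is, $D(\epsilon_t/q_t,\epsilon_t)\le\delta_t$. Under this assumption alone, the usual truncation recovers its conclusions from (7). Indeed, suppose that

$$
\Pr\big[\|\mathbf R\mathbf v\|^2>K\big]\le\delta'\quad\text{for every fixed }\|\mathbf v\|\le1.\tag{10}
$$

Monotonicity of $D$ then gives $\mathsf E\,\psi(\ell-\epsilon)\le D(\mu\sqrt K,\epsilon)+\delta'\le\delta+\delta'$, as required.

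For an RPM of JL type, (10) with $K=1+\alpha$ and $\delta'=n^{-a}$ is part of the JL property. When $b=1$ it also follows from the first inequality in (8), which gives $\mathsf Ee^{\theta X^2}\le(1-2\theta)^{-1/2}$. Markov's inequality with $\theta=\alpha/(2+2\alpha)$ then bounds the probability by $((1+\alpha)e^{-\alpha})^{r/2}$. This is at most $n^{-a}$, since $\alpha-\ln(1+\alpha)\ge\alpha^2/2-\alpha^3/3$.

In case (b) with $\delta'<1$, apply Markov's inequality to (9) with $x=r\sqrt u$. With probability at least $1-\delta'$,

$$
\|\mathbf R\mathbf v\|^2\le(1+b\sqrt u)(1+2\sqrt u)\le1+5b\max(\sqrt u,u)\le K,
$$

which is (10).
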